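# Can One Estimator Share the Strengths of AIC and BIC? A Direct Proof That It Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract**

For predicting at a new point in simple normal linear regression, Yang (2004, Theorem 3) showed that a model selection rule cannot combine the pointwise-risk adaptivity of BIC with the minimax-rate adaptivity of AIC. We prove this in three displays: a variance decomposition, the Cauchy–Schwarz inequality, and the bound of squared bias by risk. No selection probability appears, so neither the Neyman–Pearson lemma nor contiguity is needed. The proof applies to all estimators, needs no growth condition on the design, and uses adaptivity at only one prediction point. An example shows that the earlier route breaks down under this last, weaker hypothesis.

## 1 Introduction

Suppose that we observe

$$Y_i=\alpha+\beta x_i+\varepsilon_i,\qquad i=1,\dots,n,$$

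with independent $N(0,\sigma^2)$ errors, and wish to estimate $f(x_0)=\alpha+\beta x_0$ at a given $x_0\in[-1,1]$. As in Yang (2004), the design points lie in $[-1,1]$ and are centered. They may change with $n$, and all we use about them is

$$\sum_{i=1}^n x_i=0,\qquad 0<S_n:=\sum_{i=1}^n x_i^2\le n.$$

Risks are computed at an arbitrary fixed $\sigma>0$. The result holds whether or not the statistician knows $\sigma$.

Model 0 sets $\beta=0$, and model 1 leaves $\beta$ free. Their least squares estimators of $f(x_0)$ are $\hat\alpha$ and $\hat\alpha+\hat\beta x_0$, with respective mean squared errors

$$\frac{\sigma^2}{n}+\beta^2x_0^2\qquad\text{and}\qquad\frac{\sigma^2}{n}+\frac{\sigma^2x_0^2}{S_n}.\tag{1}$$

A rule that selects model 1 on the event $A_n$ gives the estimator $\hat\alpha+\hat\beta x_0I_{A_n}$. When $S_n$ is of order $n$, BIC asymptotically attains the smaller risk in (1) at each fixed $(\alpha,\beta)$, while AIC has worst-case risk of order $1/n$ (Yang (2004), Theorems 1 and 2). Our subject is Yang's main theorem, that no rule does both.

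Section 2 reviews the earlier arguments. Section 3 gives the theorem and its complete proof. Section 4, which the proof does not use, explains why the intercept has to be varied. Section 5 concludes.

## 2 Existing results

### 2.1 How do the existing proofs go?

Yang's proof has four stages.

1. The risk at $\beta=0$ is expanded, and its cross term is separated from its square term by letting $x_0$ vary.
2. The square term is used to show that $P(A_n)\to0$ when $\beta=0$.
3. A decomposition from the proof of his Theorem 2 reduces the claim to $\sup_\beta n\beta^2P_\beta(A_n^c)\to\infty$.
4. With $\alpha=0$, the rule is compared with the uniformly most powerful test of the same size. The power of that test is then evaluated at a slope chosen from its critical value.

Yang (2005) uses the same testing argument for consistent selection rules, and also obtains negative results for model averaging.

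The shortest alternative that we know is the contiguity argument of Leeb and Pötscher (2005, Appendix C; 2008, Theorem 2.1). Casella and Consonni (2009, Section 4) discuss it for regression through the origin. It is brief, but it takes $P(A_n)\to0$ as its hypothesis and calls on contiguity of local alternatives. For the present theorem it shortens the second half of the proof, and the passage from risks to selection probabilities in stages 1 and 2 must still be supplied.

### 2.2 Where do our tools come from?

Our tools are classical. Applying Cauchy–Schwarz to a likelihood ratio goes back to Hammersley (1950) and Chapman and Robbins (1951). The way we use it is that of the constrained risk inequality of Brown and Low (1996); see also Duchi and Ruan (2018). Comparing an integrated risk with a Bayes risk is familiar from Blyth (1951) on admissibility and Le Cam (1953) on superefficiency.

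The trade-off between risk on a submodel and worst-case risk was studied by Hodges and Lehmann (1952), Bickel (1984), and Armstrong, Kline and Sun (2024). The last of these works with maximal risks and removes the location parameter by invariance. Our hypothesis is pointwise in $\alpha$, so we average over $\alpha$ instead.

What we add is the choice of the quantity to which these tools are applied. An adaptive estimator has risk of exact order $1/n$ under model 0, which is too large for the Brown–Low argument to force divergence. Its *difference from the Bayes estimator of model 0*, however, has mean square $o(1/n)$.

## 3 The two kinds of adaptation are incompatible

### 3.1 What does adaptation require?

Let $T_n$ be any estimator of $f(x_0)$, and write

$$R_n(\alpha,\beta)=E_{\alpha,\beta}(T_n-\alpha-\beta x_0)^2,\qquad M_n=\sup_{\alpha,\beta}R_n(\alpha,\beta).$$

The following are Yang's definitions, extended from selection rules to all estimators.

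**Definition 1.** The sequence $T_n$ is *pointwise-risk adaptive* if, for every $(\alpha,\beta)$, the ratio of $R_n(\alpha,\beta)$ to the smaller risk in (1) tends to 1.

**Definition 2.** The sequence $T_n$ is *minimax-rate adaptive* if, for each of the two models, its maximal risk over the model divided by the minimax risk of that model is bounded in $n$.

By (1), the minimax risks of models 0 and 1 are at most $\sigma^2/n$ and $2\sigma^2/S_n$. A sequence with both properties would therefore have $S_nM_n$ bounded, and would satisfy

$$nR_n(\alpha,0)\to\sigma^2\ \text{ for every }\alpha,\qquad \sup_{n,\alpha}\,nR_n(\alpha,0)<\infty.\tag{2}$$

### 3.2 No estimator has both properties

**Theorem 1.** Fix $x_0\ne0$. If (2) holds, then $S_nM_n\to\infty$. Hence no sequence of estimators, and in particular no model selection rule, is both pointwise-risk adaptive and minimax-rate adaptive.

**Remarks:**

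1. The condition $x_0\neq0$ is implicit in Yang's statement. At $x_0=0$ every selection rule returns $\hat\alpha$.
2. For a selection rule, $|T_n-\alpha|\le|\hat\alpha-\alpha|+|\hat\beta|$, so $R_n(\alpha,0)\le4\sigma^2/S_n$. If $S_n$ is of order $n$, the second half of (2) is thus automatic, and pointwise-risk adaptivity alone forces $nM_n\to\infty$.

**Proof of Theorem 1:** Draw $\alpha$ from $N(0,\sigma^2)$, independently of the errors, and let $E_\beta$ denote expectation over both $\alpha$ and the data when the slope is $\beta$. Put

$$\tilde\alpha=\frac1{n+1}\sum_{i=1}^nY_i,\qquad D=T_n-\tilde\alpha .$$

When $\beta=0$, the variable $\tilde\alpha-\alpha=(\sum\varepsilon_i-\alpha)/(n+1)$ is $N(0,\sigma^2/(n+1))$. It is uncorrelated with each $Y_i=\alpha+\varepsilon_i$, so by joint normality it is independent of the data, and hence of $D$. Since $T_n-\alpha=D+(\tilde\alpha-\alpha)$, condition (2) and bounded convergence give

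$$E_0D^2=E_0R_n(\alpha,0)-\frac{\sigma^2}{n+1}=o(n^{-1}).\tag{3}$$

Now fix $t>0$ and take $\beta=t\sigma/\sqrt{S_n}$. Because $\sum x_i=0$, the likelihood ratio of slope $\beta$ to slope 0 is $L=e^{tZ-t^2/2}$ for every $\alpha$, where $Z=\sum x_iY_i/(\sigma\sqrt{S_n})$ is standard normal under slope 0. Thus $E_0L^2=e^{t^2}$, and by Cauchy–Schwarz,

$$E_\beta|D|=E_0(|D|L)\le e^{t^2/2}\sqrt{E_0D^2}=o(n^{-1/2}).\tag{4}$$

Finally, $E_\beta\tilde\alpha=E_\beta\alpha=0$, and a mean square is at least the square of the mean. Therefore

$$\sqrt{M_n}\ \ge\ |E_\beta(T_n-\alpha-\beta x_0)|=|E_\beta D-\beta x_0|\ \ge\ \frac{t\sigma|x_0|}{\sqrt{S_n}}-o(n^{-1/2}).\tag{5}$$

Since $S_n\le n$, we get $\liminf\sqrt{S_nM_n}\ge t\sigma|x_0|$, and $t$ was arbitrary. ∎

## 4 Why vary the intercept?

Yang's definitions refer to a given $x_0$, whereas his proof uses adaptivity of one rule at more than one $x_0$. Under that stronger hypothesis our proof needs no prior. Suppose that a rule is pointwise-risk adaptive at both $x_0$ and $-x_0$. Fix $\alpha=0$ and put $D=\hat\beta x_0I_{A_n}$. At $\beta=0$ the risks of $\hat\alpha+D$ and $\hat\alpha-D$ average to $\sigma^2/n+E_0D^2$, so $E_0D^2=o(n^{-1})$. Then (4) and (5), with $\hat\alpha$ in place of $\tilde\alpha$, finish the proof.

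At a single $x_0$, however, a rule can use the signs and sizes of $\hat\alpha$ and $\hat\beta$ to make the cross term cancel the square term.

**Proposition 1.** Let $S_n=n/2$ for $n\ge3$, and fix $x_0\ne0$. There is a selection rule, not depending on $\sigma$, that is pointwise-risk adaptive at $x_0$ and satisfies

$$\liminf_nP_{0,0}(A_n)>0,\qquad \sup_n\sup_\beta\,nR_n(0,\beta)<\infty .$$

Thus adaptivity at one point does not imply the consistency from which the testing and contiguity arguments start. Moreover, the large risks in Theorem 1 need not occur at $\alpha=0$.

**Proof of Proposition 1:** Let $s^2$ be the usual unbiased estimator of $\sigma^2$ in model 1, and set

$$U=\sqrt n\,\hat\alpha/\sigma,\qquad V=\sqrt n\,\hat\beta x_0/\sigma,\qquad W=(U+V)^2-U^2.$$

At $\alpha=\beta=0$, the variables $U\sim N(0,1)$, $V\sim N(0,2x_0^2)$ and $s$ are independent, and $P_{0,0}(W<0)$ is a positive constant. The function

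$$h(k)=E_{0,0}\left(WI_{\{W<0\ \text{or}\ |V|>k\}}\right),\qquad k\ge0,$$

is bounded, continuous, and free of $n$ and $\sigma$. It equals $2x_0^2>0$ at $k=0$ and tends to $E_{0,0}(WI_{\{W<0\}})<0$ as $k\to\infty$. Choose $K$ with $h(K)=0$, and define

$$B_n=\{W<0\}\cup\{|V|>Ks/\sigma\},$$

$$A_n=\{|\hat\beta|>n^{-1/4}\}\cup\left(B_n\cap\{|\hat\alpha|\le n^{-1/4}\}\right).$$

Note that $\sigma$ cancels from both events.

Fix $(\alpha,\beta)$. By the normal tail bound, outside an event of probability $O(e^{-c\sqrt n})$ with $c>0$, we have

$$I_{A_n}=\begin{cases}1&\text{if }\beta\ne0,\\ 0&\text{if }\beta=0,\ \alpha\ne0,\\ I_{B_n}&\text{if }\alpha=\beta=0.\end{cases}$$

Both least squares estimators have bounded fourth moments, so by Cauchy–Schwarz the exceptional event changes the risk by $o(n^{-1})$. In the first two cases the rule therefore asymptotically attains the smaller risk in (1). In the third case,

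$$nR_n(0,0)/\sigma^2=1+E_{0,0}(WI_{B_n})+o(1)=1+E_{0,0}\,h(Ks/\sigma)+o(1)\to1,$$

since $s\to\sigma$ in probability. So the rule is pointwise-risk adaptive, and $P_{0,0}(A_n)\ge P_{0,0}(W<0)-o(1)$.

Now let $\alpha=0$ and let $\beta$ be arbitrary. On $A_n^c$, either $|V|\le Ks/\sigma$ or $|\hat\beta|\le n^{-1/4}<|\hat\alpha|$. By Chebyshev's inequality,

$$nE_{0,\beta}\left(\hat\beta x_0I_{A_n^c}\right)^2\le K^2\sigma^2+\sqrt n\,P_{0,\beta}(|\hat\alpha|>n^{-1/4})\le(K^2+1)\sigma^2 .$$

The selected estimator differs by $\hat\beta x_0I_{A_n^c}$ from $\hat\alpha+\hat\beta x_0$, whose risk is at most $3\sigma^2/n$. Hence $nR_n(0,\beta)\le2(K^2+4)\sigma^2$. ∎

## 5 Concluding remarks

An estimator satisfying (2) is close, on average over the intercept, to the Bayes estimator of model 0, which ignores the slope. It stays close when the slope is any fixed number $t$ of standard errors from zero, and so it inherits a bias proportional to $t$. This accounts for the whole conflict found by Yang. Since the form of $T_n$ plays no role, weighted combinations of the two models and shrinkage estimators face the same conflict as selection rules.
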